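\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ks}{k_*}
\newcommand{\B}{\bm{B}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}^*}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
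\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Separation Threshold for Informative Local Minima\\ in Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the signal-to-noise ratio at which all local minima of the population negative log-likelihood of a Gaussian mixture must reveal something about the true means. Suppose that an equally weighted mixture of $\ks$ spherical Gaussians is fitted with $k$ centers, where $\ks\le k\le \mathrm{poly}(\ks)$. The threshold is $\sqrt{\ks}$. Above it, every local minimum places at least a quarter of its centers near true means. Moreover, all but a small fraction of the true and fitted centers form one-fits-many and many-fit-one blocks. This is the scale conjectured by Chen, Song, Xi and Zhang, whose structure theorem needs a ratio of order $\ks^6$ times a condition number. Below the threshold there are \emph{blind} local minima. They have a positive definite Hessian, none of their centers is near a true mean, and the fitted label of a data point carries only $O(\log\log \ks)$ of the $\log \ks$ nats in its true label. The positive result follows from a Johnson-type bound on the number of stray centers. The blind minima are built from punctured Reed--Muller codes.
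\end{abstract}

\tableofcontents

\section{Introduction}

The means of a Gaussian mixture model (GMM) are usually estimated by running a local method, such as the EM algorithm \cite{DLR}, on the negative log-likelihood. This function has spurious local minima, even with infinitely many samples and three well-separated components \cite{Jin}. The value of a local method therefore depends on what can be learned from a local minimum that is not global.

Chen, Song, Xi and Zhang \cite{CSXZ} showed that much can be learned when the components are very far apart. Every local minimum then consists of \emph{one-fits-many} blocks, in which one fitted center sits near the average of several true means, and \emph{many-fit-one} blocks, in which several fitted centers sit near one true mean. There may also be an unspecified number of \emph{non-associated} centers. For $\ks$ true components and as many fitted ones, they need a signal-to-noise ratio (SNR) of order $\rho\ks^6$, where $\rho$ is the ratio of the largest to the smallest distance between true means. They conjectured that order $\sqrt{\ks}$ suffices.

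Mixtures can be learned by other methods at much lower SNR, and it was not known whether local minima ever stop being informative in that range. This paper is about the following question:
\begin{quote}
\textit{``At what SNR is every local minimum forced to reveal something about the true means, and what can happen below it?''}
\end{quote}

\subsection{Our Contributions}

Suppose that $k$ centers $\bb_1,\dots,\bb_k$ are fitted to a mixture with means $\bt_1,\dots,\bt_{\ks}$ and covariance $\sigma^2\bm I$. We show that the answer is $\sqrt{\ks}$, up to logarithmic factors, under exact parameterization and under any polynomial amount of over-parameterization.

\paragraph{Above the threshold.}
If $k\ge\ks$, then at every local minimum at least $k/4$ fitted centers are within $O(\sigma\sqrt{\ks\log \ks+\log k})$ of a true mean (Theorem~\ref{thm:near}). Nothing is assumed about the true means or the dimension. If the SNR is large compared with $\sqrt{\ks\log(k\ks)}$, then the block structure holds for all but a small fraction of the true and fitted centers (Theorem~\ref{thm:blocks}). This proves the conjecture of \cite{CSXZ} up to those exceptions and a logarithmic factor. It also bounds the number of non-associated centers. Without such a bound, a structure theorem leaves open that one center fits all the data while the others fit nothing, as noted in \cite[Section 4.3]{CSXZ}.

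\paragraph{Below the threshold.}
At SNR $\sqrt{\ks}/\mathrm{polylog}(\ks)$ the structure can disappear completely (Theorems~\ref{thm:blind} and \ref{thm:all}). For example, take $k=\ks$. There are mixtures with $\rho\le\sqrt2$, and strict local minima for them, such that
\[
\|\bb_i\|\le\sigma\,\mathrm{polylog}(\ks)
\quad\text{and}\quad
\|\bt_s\|\ge\frac{\sigma\sqrt{\ks}}{\mathrm{polylog}(\ks)}
\qquad\text{for all } i,s .
\]
Each true component is shattered among $\ks/\mathrm{polylog}(\ks)$ fitted centers. The true means are the words of an error-correcting code, and each fitted center reads two symbols of the word.

\subsection{Related Work}

Srebro \cite{Srebro} asked whether the population likelihood has spurious local optima. It has none for two equally weighted components \cite{XHM,DTZ}, and Jin \textit{et al.}\ \cite{Jin} found them for three or more. Their examples allocate the wrong numbers of centers to distant groups of components. In their three-component example, two of the three fitted centers still find a true component.

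The closest work is \cite{CSXZ}, together with its counterpart for $k$-means by Qian, Zhang and Chen \cite{QZC}. Their block structure underlies the split-and-merge analysis of Hong \textit{et al.}\ \cite{Hong} and Mena's study of the entropic transport loss \cite{Mena}. We take from \cite{CSXZ} the use of Stein's identity, the reduction to the span of the true means, and the strategy of comparing the Hessian with an isoperimetric bound on the boundary of a cell.

Other work follows particular trajectories. EM converges from a good initialization at SNR of order $\sqrt{\log\ks}$ \cite{KC}. Over-parameterized gradient EM with learned weights converges from a random initialization at large SNR \cite{ZXFD}, and a variant of it can stall when the SNR is polynomially smaller than the square root of the ambient dimension \cite{ZZXFD}. On the line, learning the weights removes all spurious local minima \cite{BB}. Our results concern all local minima in any dimension, and the minima of Theorem~\ref{thm:blind} persist when the weights are learned.

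Spectral clustering succeeds at SNR $\ks^{1/4}$ up to logarithms \cite{VW}, and polynomial-time moment methods \cite{LL} come close to the limit $\sqrt{\log\ks}$ of \cite{RV}. Blind local minima thus occur for mixtures that are easy to learn.

Our counting argument adapts the proof of the Johnson bound \cite{Johnson}. Our construction uses pairwise independence of affine functions and a simple case of subspace-evasive sets \cite{DL}.

\subsection{Organization}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:prelim} collects preliminary facts. Section~\ref{sec:main} states the main results, and Section~\ref{sec:disc} discusses what remains open. Sections~\ref{sec:deferred}, \ref{sec:upper} and \ref{sec:lower} prove the preliminary lemmas, the positive results and the negative results. Four auxiliary propositions are proved in the Appendix.

\section{Problem Setup}\label{sec:setup}

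\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The letter $C$ denotes a positive universal constant that may change between occurrences, while $C_1,C_2,c_0$ are fixed universal constants. True components are indexed by $s$ and fitted centers by $i,j,l$.

\subsection{Gaussian Mixture Models and Maximum Likelihood Estimation}

A data point $\sx\in\R^d$ is drawn from $\frac1{\ks}\sum_{s}\mathcal N(\bt_s,\sigma^2\bm I)$, where $\sigma$ is known. We write $\E_s$ for expectation under the $s$-th component and $\E_*=\frac1{\ks}\sum_s\E_s$. Under $\E_s$, the noise is $\sz=\sx-\bt_s$. The smallest and largest distances between two true means are $\dmin$ and $\dmax$. The SNR is $\dmin/\sigma$, and $\rho=\dmax/\dmin$.

For $\B=(\bb_1,\dots,\bb_k)$, the population negative log-likelihood is, up to an additive constant,
\[
L(\B)=-\E_*\log\Big[\frac1k\sum_{i\in[k]}e^{-\|\sx-\bb_i\|^2/(2\sigma^2)}\Big].
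\]
A local minimizer is \emph{nondegenerate} if its Hessian is positive definite. From now on we rescale so that $\sigma=1$, except in Section~\ref{sec:main}.

\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Coefficients of Association and Optimality Conditions}

Following \cite{CSXZ}, the \emph{coefficient of association} of center $i$ is
\[
\psi_i(\bx)=\frac{e^{-\|\bx-\bb_i\|^2/2}}{\sum_j e^{-\|\bx-\bb_j\|^2/2}}.
\]
Inside an expectation, $\psi_i$ means $\psi_i(\sx)$. Put
\[
p_{is}=\E_s\psi_i,\qquad a_{is}=\E_s[\psi_i(1-\psi_i)],\qquad m_i=\sum_s p_{is}.
\]
Thus $p_{is}$ is the share of component $s$ that goes to center $i$, and $a_{is}$ measures the soft boundary of that share. We call $m_i$ the \emph{mass} of center $i$. Note that $\sum_i p_{is}=1$ and $\sum_i m_i=\ks$. For distances and directions we write
\[
r_{is}=\|\bb_i-\bt_s\|,\qquad r_s=\min_i r_{is},\qquad \ell_{ij}=\|\bb_j-\bb_i\|,\qquad \bu_{ij}=\frac{\bb_j-\bb_i}{\ell_{ij}},
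\]
with $\bu_{ij}=\bm0$ if $\ell_{ij}=0$. Let $\bmu(\bx)=\sum_j\psi_j(\bx)\bb_j$. Direct computation gives
\begin{equation}\label{eq:calc}
\log\frac{\psi_j(\bx)}{\psi_i(\bx)}=\ip{\bb_j-\bb_i,\bx-\bb_i}-\frac{\ell_{ij}^2}2,
\qquad
\nabla\psi_i=\psi_i(\bb_i-\bmu)=\sum_j\psi_i\psi_j(\bb_i-\bb_j).
\end{equation}
The derivatives of $L$ are as follows \cite[Lemmas 1 and 2]{CSXZ}. For $\bm V=(\bv_1,\dots,\bv_k)$ and $\xi_i=\ip{\bv_i,\sx-\bb_i}$,
\begin{equation}\label{eq:deriv}
\begin{aligned}
\nabla_{\bb_i}L&=\E_*[\psi_i(\bb_i-\sx)],\\
\nabla^2L[\bm V,\bm V]&=\sum_i\frac{m_i}{\ks}\|\bv_i\|^2-\E_*\Big[\sum_i\psi_i\xi_i^2-\Big(\sum_i\psi_i\xi_i\Big)^2\Big].
\end{aligned}
\end{equation}
Moving only center $i$ shows that a local minimizer satisfies
\begin{equation}\label{eq:second}
\sum_s\E_s\big[\psi_i(1-\psi_i)\ip{\bv,\sx-\bb_i}^2\big]\le m_i\qquad\text{whenever }\|\bv\|\le1 .
\end{equation}

\subsection{Properties of the Shares}

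Let $\nu_{is}$ be the probability measure with density $\psi_i/p_{is}$ relative to $\mathcal N(\bt_s,\bm I)$, and let $\bar\bx_{is}$ be its mean. Put
\[
\by_{is}=\bar\bx_{is}-\bb_i,\qquad \kappa_{is}=\frac{a_{is}}{p_{is}},\qquad
\psi_i^{(\lambda)}=\frac{e^\lambda\psi_i}{1-\psi_i+e^\lambda\psi_i},\qquad
\tau(p)=\sqrt{2\log(1/p)} .
\]
The function $\psi_i^{(\lambda)}$ is the association that center $i$ would have if its weight were multiplied by $e^\lambda$. The first lemma is a relative bound, so it loses nothing when $p_{is}$ is exponentially small.

\begin{lemma}[Tilting]\label{lem:tilt}
For all $\B$, $i$, $s$, $\lambda\in\R$ and $\bv\in\R^d$,
\[
\E_s\big[\psi_i^{(\lambda)}e^{\ip{\bv,\sx-\bar\bx_{is}}}\big]\le p_{is}\exp\big(\kappa_{is}\lambda+\|\bv\|^2/2\big).
\]
In particular, the covariance of $\nu_{is}$ is at most $\bm I$.
\end{lemma}

\begin{lemma}[Shares and distances]\label{lem:dist}
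For all $\B$, $i$, $j$ and $s$:
\begin{enumerate}
\item[(a)] $\|\bar\bx_{is}-\bt_s\|\le\tau(p_{is})$;
\item[(b)] $\ell_{ij}\le2|\ip{\bu_{ij},\bt_s-\bb_i}|+2\tau(p_{js})$;
\item[(c)] $r_{js}\le3r_s+2\tau(p_{js})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Optimality in terms of shares]\label{lem:opt}
If $\B$ is a local minimizer, then for all $i$:
\begin{enumerate}
\item[(a)] $\sum_sp_{is}\by_{is}=\bm0$;
\item[(b)] $\sum_sa_{is}\ip{\bv,\by_{is}}^2\le4m_i$ for all unit vectors $\bv$, and hence $a_{is}\|\by_{is}\|^2\le4m_i$ for all $s$;
\item[(c)] $r_{is}\le3\|\by_{is}\|+2\sqrt{\ks}+\sqrt{2\log k}$ for all $s$.
\end{enumerate}
\end{lemma}

\section{Main Results: The Threshold for Informative Local Minima}\label{sec:main}

\subsection{Main Theorem Statements}

The first theorem needs no separation.

\begin{theorem}[Every local minimum locates a true mean]\label{thm:near}
Let $k\ge\ks$ and let $\B$ be a local minimizer of $L$. Then all but at most $\min\{3k/4,\,3\ks/2\}$ indices $i\in[k]$ satisfy
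\[
\min_s\|\bb_i-\bt_s\|\le C\sigma\sqrt{\ks\log(4\ks)+\log k}.
\]
\end{theorem}

The second theorem holds for all $k$, including $k<\ks$.

\begin{theorem}[Block structure above the threshold]\label{thm:blocks}
There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and
\[
R=C\varepsilon^{-1}\sigma\sqrt{\ks\log(4k\ks)},
\]
and suppose that $\dmin\ge2R$. For every local minimizer $\B$ of $L$ there are blocks $(\cT_a,\cS_a)$ as follows. The sets $\cT_a\subseteq[k]$ are nonempty and pairwise disjoint, so are the sets $\cS_a\subseteq[\ks]$, and:
\begin{enumerate}
\item (Simple blocks) For each $a$, $|\cT_a|=1$ or $|\cS_a|=1$.
\item (Approximation error) For each $a$ and $i\in\cT_a$, $\big\|\bb_i-\frac1{|\cS_a|}\sum_{s\in\cS_a}\bt_s\big\|\le R$.
\item (Few exceptions) At most $\varepsilon\ks$ fitted centers and at most $\varepsilon\ks$ true means lie in no block.
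\item (Weak cross-association) The sum of $p_{is}$, over all pairs that share no block and have $\|\bb_i-\bt_s\|>R$, is at most $\varepsilon\ks$.
\end{enumerate}
\end{theorem}

The next two theorems show what can happen when the SNR is smaller by a polylogarithmic factor.

\begin{theorem}[Blind local minima]\label{thm:blind}
There is a universal constant $A$ such that, for infinitely many $\ks$, some mixture has
\[
\dmin\ge\frac{\sigma\sqrt{\ks}}{\log^A\ks},\qquad \rho\le\sqrt2,
\]
and the following property. For $k=\ks$, the function $L$ has at least $\exp(\ks/\log^A\ks)$ nondegenerate local minimizers, distinct up to relabeling, each of which satisfies, for all $i$ and $s$,
\[
\|\bb_i-\bt_s\|\ge\frac{\dmin}2,\qquad
\|\bb_i-\E_*\sx\|\le3\sigma\log^2\ks,\qquad
m_i=1,\qquad
p_{is}\le\frac{\log^A\ks}{\ks}.
\]
\end{theorem}

\begin{theorem}[Blind local minima under over-parameterization]\label{thm:all}
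For every integer $n\ge1$ there is a constant $A=A(n)$ such that the following holds for all sufficiently large $\ks$ and all $k\le\ks^n$. There are a mixture with $\dmin\ge\sigma\sqrt{\ks}/\log^A\ks$ and a nondegenerate local minimizer of $L$ such that, for all $i$ and $s$,
\[
\|\bb_i-\bt_s\|\ge\frac{\dmin}2
\qquad\text{and}\qquad
\frac{p_{is}}{m_i}\le\frac{\log^A\ks}{\ks}.
\]
\end{theorem}

\subsection{Implications and Discussions}

Let $\mathcal R(\ks,k)$ be the supremum of $\min_{i,s}\|\bb_i-\bt_s\|/\sigma$ over all dimensions, mixtures and local minimizers. It measures how far a local minimum can stay from all the true means at once. Theorems~\ref{thm:near} and \ref{thm:all} determine its order.

\begin{corollary}
For fixed $n$, sufficiently large $\ks$, and $\ks\le k\le\ks^n$,
\[
\frac{\sqrt{\ks}}{2\log^{A(n)}\ks}\le\mathcal R(\ks,k)\le C\sqrt{\ks\log\ks}.
\]
\end{corollary}

Blind minima are also nearly useless for clustering. Let $\mathsf S$ be the true label of a data point $\sx$, and draw the fitted label $\mathsf I$ with probabilities $\psi_i(\sx)$. The conditional probability of $\mathsf S=s$ given $\mathsf I=i$ is $p_{is}/m_i$. In Theorems~\ref{thm:blind} and \ref{thm:all}, the mutual information of the two labels is therefore at most $A\log\log\ks$, whereas $\mathsf S$ has entropy $\log\ks$.

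\subsubsection{Quantitative Remarks}

\paragraph{Geometric meaning.}
Within the span of the true means, a component has radius at most about $\sigma\sqrt{\ks}$. In the worst case, local minima become informative only when the SNR forces the components into disjoint balls in that span.

\paragraph{Other parameters.}
Theorems~\ref{thm:near} and \ref{thm:blocks} do not involve $d$ or $\rho$, and they depend on $k$ only through $\log k$. Their proofs use only stationarity and \eqref{eq:second}, so they apply to every second-order stationary point.

\paragraph{Robustness.}
A nondegenerate local minimizer persists under small changes of the true means, so blind minima occur for an open set of mixtures. Those of Theorem~\ref{thm:blind} remain nondegenerate local minimizers when the mixing weights are also optimized (Remark~\ref{rem:weights}).

\subsubsection{Proof Ideas}

Call a center stray if most of its mass comes from minority shares of components at distance more than $R$. A stray center can have exponentially small mass, so a bound on the total misassigned mass does not limit the number of such centers. We work instead with the normalized profiles $(p_{is}/m_i)_s$, which are probability vectors on $[\ks]$.

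If two stray centers draw on the same component, the one with the smaller share must have a substantial boundary there. The second-order condition \eqref{eq:second} limits this boundary. It follows that any two profiles overlap by $O(R^{-2})$, whatever the masses of the two centers and the distance between them. On the other hand, a large family of probability vectors on $\ks$ points has average overlap at least about $1/\ks$. So there are few stray centers when $R^2\gg\ks$.

When $R^2\ll\ks$, codes supply large families of profiles with small overlaps. In our construction, pairwise independence of the code symbols makes the configuration exactly stationary. Approximate three-wise independence makes its Hessian positive definite.

\section{Discussion}\label{sec:disc}

Split-and-merge methods \cite{SMEM,Hong} and the deflation strategy proposed in \cite{CSXZ} repair a local minimum by using its blocks. Our results give the range of SNR in which an arbitrary local minimum can be expected to have blocks. Below $\sqrt{\ks}$, a guarantee for such a method must also use the initialization, the dynamics, or an assumption on the true means.

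Several questions are not settled here. We have not shown that the exceptional sets in Theorem~\ref{thm:blocks} are empty, so we do not claim the conjecture of \cite{CSXZ} in its literal form. The exponent $A$ in our construction is large, and the exact logarithmic factor in the threshold remains to be found. We do not know whether blind minima exist for random true means, whether common initializations reach them, or how the threshold changes when $k$ is exponentially large.

\section{Deferred Proofs from Section~\ref{sec:prelim}}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
We have $\log\psi_i^{(\lambda)}=-\log\big(1+\sum_{j\ne i}e^{\log(\psi_j/\psi_i)-\lambda}\big)$. By \eqref{eq:calc}, this is jointly concave in $(\bx,\lambda)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so
\[
F(\lambda,\bv)=\log\int\psi_i^{(\lambda)}(\bx)\,\frac{e^{-\|\bx-\bt_s-\bv\|^2/2}}{(2\pi)^{d/2}}\,d\bx
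=\log\E_s\big[\psi_i^{(\lambda)}e^{\ip{\bv,\sz}}\big]-\frac{\|\bv\|^2}2
\]
is concave. At the origin its value is $\log p_{is}$ and its gradient is $(\kappa_{is},\bar\bx_{is}-\bt_s)$. Bounding $F$ by its tangent plane gives the inequality. For the covariance bound, take $\lambda=0$ and expand to second order in $\bv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
(a) Let $\bv=\bar\bx_{is}-\bt_s$. Jensen's inequality under $\nu_{is}$ gives
\[
e^{\|\bv\|^2}\le\E_s[\psi_ie^{\ip{\bv,\sz}}]/p_{is}\le e^{\|\bv\|^2/2}/p_{is}.
\]

(b) Let $\delta=\ell_{ij}/2-\ip{\bu_{ij},\bt_s-\bb_i}$. We may assume that $\delta'=\min\{\delta,\ell_{ij}\}$ is positive. By \eqref{eq:calc}, $\log(\psi_j/\psi_i)$ has law $\mathcal N(-\delta\ell_{ij},\ell_{ij}^2)$ under $\E_s$. Since $\psi_j\le\min\{1,\psi_j/\psi_i\}\le(\psi_j/\psi_i)^{\delta'/\ell_{ij}}$, we get
\[
p_{js}\le e^{-\delta\delta'+\delta'^2/2}\le e^{-\delta'^2/2}.
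\]
Hence $\delta'\le\tau(p_{js})$, which implies the claim whether $\delta'=\delta$ or $\delta'=\ell_{ij}$.

(c) Choose $i$ with $r_{is}=r_s$, and apply (b) in $r_{js}\le r_s+\ell_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Part (a) restates $\nabla_{\bb_i}L=\bm0$. For (b), multiply
\[
\ip{\bv,\by_{is}}^2\le2\ip{\bv,\sx-\bb_i}^2+2\ip{\bv,\sx-\bar\bx_{is}}^2
\]
by $\psi_i(1-\psi_i)$, apply $\E_s$, and sum over $s$. The first term contributes at most $2m_i$ by \eqref{eq:second}. The second contributes at most $2\sum_sp_{is}=2m_i$ by Lemma~\ref{lem:tilt}.

For (c), recall that every center of a stationary point lies in the span of the true means \cite[Corollary 2]{CSXZ}. The functions $\psi_j$ then depend only on the projection onto this span, so we may assume $d\le\ks$. Stein's identity $\E_s[f\sz]=\E_s\nabla f$ and \eqref{eq:calc} give $\bar\bx_{is}-\bt_s=\int(\bb_i-\bmu)\,d\nu_{is}$. Also,
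\[
\|\bx-\bmu\|^2\le\sum_j\psi_j\|\bx-\bb_j\|^2=\|\bx-\bb_i\|^2+2\sum_j\psi_j\log\frac{\psi_i}{\psi_j}\le\|\bx-\bb_i\|^2+2\log k .
\]
Therefore $\|\bb_i-\bmu\|\le2\|\bx-\bb_i\|+\sqrt{2\log k}$. By Lemma~\ref{lem:tilt}, $\int\|\bx-\bb_i\|\,d\nu_{is}\le\|\by_{is}\|+\sqrt{\ks}$. The claim now follows from $r_{is}\le\|\by_{is}\|+\|\bar\bx_{is}-\bt_s\|$.
\end{proof}

\section{Proof of Theorems~\ref{thm:near} and \ref{thm:blocks}}\label{sec:upper}

We derive both theorems from a master theorem that assumes no separation. If $k=1$, the only stationary point is $\E_*\sx$ and both theorems are trivial. In this section and in the Appendix, $k\ge2$, the point $\B$ is a fixed local minimizer, and
\[
\Lambda=\sqrt{\log(4k\ks)},\qquad R_0=\Lambda\sqrt{\ks}.
\]

\subsection{Statement of the Master Theorem}

\begin{definition}
Fix a radius $R>0$.
\begin{itemize}
\item Center $i$ \emph{owns} the components in $\cO_i=\{s:p_{is}>1/2\}$. It \emph{leads} $s$ if $p_{is}>p_{js}$ for all $j\ne i$.
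\item A pair $(i,s)$ is \emph{loose} if $p_{is}\le1/2$ and $r_{is}>R$.
\item The \emph{loose mass} $\omega_i$ is the sum of $p_{is}$ over the loose pairs $(i,s)$. Center $i$ is \emph{stray} if $\omega_i\ge m_i/2$.
\end{itemize}
\end{definition}

Each component has at most one leader, and an owner is a leader. In particular, the sets $\cO_i$ are disjoint.

\begin{theorem}[Master theorem]\label{thm:master}
There is a universal constant $C_1\ge1$ such that, for every $R\ge C_1R_0$:
\begin{enumerate}
\item (Loose mass) $\sum_i\omega_i\le C_1\ks R_0/R$.
\item (Stray centers) At most $C_1\ks R_0/R$ centers are stray.
\item (Centroids) $\big\|\sum_{s\in\cO_i}(\bt_s-\bb_i)\big\|\le C_1m_iR_0$ for every $i$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:master}}

\subsubsection{Four Preparatory Propositions}

The first proposition says that a share has a large boundary, relative to its size, if a nearby center has a share at least as large.

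\begin{proposition}[Boundary of the smaller share]\label{prop:twin}
Let $c_0=1/40000$. Suppose that $j\ne i$, $p_{js}\ge p_{is}$ and $\kappa_{is}<c_0$. Then
\[
\kappa_{is}\ell_{ij}\ge c_0\qquad\text{and}\qquad\ip{\bu_{ij},\by_{is}}\ge\ell_{ij}/4 .
\]
\end{proposition}

When this is combined with the second-order condition, the distance $\ell_{ij}$ cancels.

\begin{proposition}[Pair inequality]\label{prop:pair}
For all $i\ne j$,
\begin{equation}\label{eq:pair}
\sum_{s:\;p_{is}\le p_{js}}p_{is}^2\|\by_{is}\|^2\le Cm_i^2 .
\end{equation}
Moreover, if $i$ leads no component of a set $\mathcal A\subseteq[\ks]$, then $\|\sum_{s\in\mathcal A}p_{is}\by_{is}\|\le Cm_i\sqrt{\ks}$.
\end{proposition}

\begin{proposition}[Johnson-type bound]\label{prop:johnson}
There is a universal constant $C_2$ such that the following holds if $R\ge C_2\sqrt{\ks\log(4\ks)+\log k}$. At most $C_2\ks\log(4\ks)/R$ stray centers $i$ lead no component $s$ for which $(i,s)$ is loose.
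\end{proposition}

The last proposition controls the shares that are not small. Write $i\sim s$ if $p_{is}\ge1/(2k)$, and put
\[
g_{is}=a_{is}+\sum_l\ell_{il}^2\,\E_s[\psi_i\psi_l],\qquad g_s=\sum_ig_{is}.
\]

\begin{proposition}[Boundary budget]\label{prop:budget}
For all $i,s,j$,
\[
p_{is}(1-p_{is})\le3\sqrt{a_{is}g_{is}}
\qquad\text{and}\qquad
\sum_{s':\;j\sim s'}g_{s'}\le CR_0^2 .
\]
\end{proposition}

\subsubsection{Completing the Proof of Theorem~\ref{thm:master}}

\begin{proof}
Let $p_s=\max_ip_{is}$. We first show that
\begin{equation}\label{eq:leak}
\sum_s(1-p_s)^2r_s^2\le C\ks R_0^2 .
\end{equation}
Components with $r_s<3\Lambda$ contribute at most $9R_0^2$. Suppose that $r_s\ge3\Lambda$ and $i\sim s$. Lemma~\ref{lem:dist}(a) gives $\|\by_{is}\|\ge r_s-\sqrt2\Lambda\ge r_s/2$, so $a_{is}r_s^2\le16m_i$ by Lemma~\ref{lem:opt}(b). Since $\sum_{i:\,i\sim s}p_{is}\ge1/2$, Proposition~\ref{prop:budget} and the Cauchy--Schwarz inequality give
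\[
\frac{(1-p_s)r_s}2\le r_s\sum_{i:\,i\sim s}p_{is}(1-p_{is})
\le12\sum_{i:\,i\sim s}\sqrt{m_ig_{is}}
\le12\Big(g_s\sum_{i:\,i\sim s}m_i\Big)^{1/2}.
\]
Square and sum over $s$. By Proposition~\ref{prop:budget} again, $\sum_im_i\sum_{s:\,i\sim s}g_s\le C\ks R_0^2$. This proves \eqref{eq:leak}.

Next, suppose that $(i,s)$ is loose and $r_s<R/4$. Lemma~\ref{lem:dist}(c) gives $\tau(p_{is})>R/8$. We may assume $R\ge16\Lambda$, and then
\begin{equation}\label{eq:tiny}
p_{is}\le e^{-R^2/128}\le\frac{e^{-R^2/256}}{4k\ks}.
\end{equation}

\medskip\noindent\textit{Proof of Claim 1.}
By \eqref{eq:tiny}, the loose pairs with $r_s<R/4$ have total mass at most $C/R$. The loose pairs of any one component $s$ have mass at most $2(1-p_s)$, whether or not $s$ has an owner. By \eqref{eq:leak} and the Cauchy--Schwarz inequality, the components with $r_s\ge R/4$ therefore contribute at most
\[
\frac8R\sum_s(1-p_s)r_s\le\frac{C\ks R_0}R .
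\]

\medskip\noindent\textit{Proof of Claim 2.}
Suppose that $i$ leads $s$ and $(i,s)$ is loose. Then $1/k\le p_{is}=p_s\le1/2$, and \eqref{eq:tiny} forces $r_s\ge R/4$. By \eqref{eq:leak} there are at most $C\ks R_0^2/R^2$ such components, each with one leader. Proposition~\ref{prop:johnson} bounds the number of remaining stray centers by $C_2\ks\log(4\ks)/R$. Both bounds are at most $C\ks R_0/R$.

\medskip\noindent\textit{Proof of Claim 3.}
We may assume $\cO_i\ne\emptyset$, so that $m_i>1/2$. By Lemma~\ref{lem:opt}(a),
\[
\sum_{s\in\cO_i}(\bt_s-\bb_i)=
\sum_{s:\,i\sim s}\big(\mathbf 1\{s\in\cO_i\}-p_{is}\big)\by_{is}
-\sum_{s:\,i\not\sim s}p_{is}\by_{is}
-\sum_{s\in\cO_i}(\bar\bx_{is}-\bt_s).
\]
A coefficient in the first sum has absolute value $\min\{p_{is},1-p_{is}\}\le6\sqrt{a_{is}g_s}$. By Lemma~\ref{lem:opt}(b) and Proposition~\ref{prop:budget}, the inner product of that sum with a unit vector $\bv$ is at most
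\[
6\Big(\sum_sa_{is}\ip{\bv,\by_{is}}^2\Big)^{1/2}\Big(\sum_{s:\,i\sim s}g_s\Big)^{1/2}\le C\sqrt{m_i}\,R_0\le Cm_iR_0 .
\]
If $i\not\sim s$, then $i$ does not lead $s$. So the second sum has norm at most $Cm_i\sqrt{\ks}$ by Proposition~\ref{prop:pair}. The third has norm at most $|\cO_i|\,\tau(1/2)\le3m_i$ by Lemma~\ref{lem:dist}(a).
\end{proof}

\subsection{Obtaining Theorems~\ref{thm:near} and \ref{thm:blocks} from Theorem~\ref{thm:master}}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $R$ be the radius in the statement, with $C$ sufficiently large. Call center $i$ \emph{far} if $r_{is}>R$ for all $s$. For a far center, every pair $(i,s)$ with $s\notin\cO_i$ is loose.

Suppose that $k>2\ks$. At most $\ks$ centers lead some component. Every other far center has only loose pairs, so it is stray. By Proposition~\ref{prop:johnson} there are at most $\ks/2$ of these. Hence at most $3\ks/2\le3k/4$ centers are far.

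Suppose that $\ks\le k\le2\ks$. Then $R\ge4C_1R_0$, so at most $\ks/4$ centers are stray. A far center that is not stray has $|\cO_i|\ge m_i-\omega_i>m_i/2$. By Claim 3 of Theorem~\ref{thm:master}, it lies within $2C_1R_0\le R$ of the average of the means that it owns. Being far, it must own at least two. There are at most $\ks/2$ such centers, so at most $3\ks/4$ centers are far.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Take $C=18C_1$, and apply Theorem~\ref{thm:master} with radius $R'=R/6=3C_1R_0/\varepsilon$. Since $\dmin\ge12R'$, each fitted center is within $4R'$ of at most one true mean. Call a pair $(i,s)$ \emph{bad} if it is loose or $i$ is stray. There are at most $\varepsilon\ks$ stray centers, and the bad pairs have total mass at most $3\sum_i\omega_i\le\varepsilon\ks$.

Let $i$ be non-stray with $\cO_i\ne\emptyset$. Then $m_i/2<m_i-\omega_i\le|\cO_i|+1/2$, so $m_i\le3|\cO_i|$. Claim 3 of Theorem~\ref{thm:master} gives
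\begin{equation}\label{eq:centroid}
\Big\|\sum_{s\in\cO_i}(\bt_s-\bb_i)\Big\|\le|\cO_i|R' .
\end{equation}
Split the non-stray centers into $\cI_1$, those with $|\cO_i|\le1$, and $\cI_2$, those with $|\cO_i|\ge2$.

\medskip\noindent\textit{Many-fit-one blocks.}
Each $i\in\cI_1$ has a pair $(i,s)$ that is not loose. Every such pair has $r_{is}\le R'$, by \eqref{eq:centroid} if $s\in\cO_i$ and by definition otherwise. So this $s=s(i)$ is unique. Let $\mathcal M=\{s(i):i\in\cI_1\}$. For each $s\in\mathcal M$, form the block $(\{i\in\cI_1:s(i)=s\},\{s\})$.

\medskip\noindent\textit{One-fits-many blocks.}
Consider $s\notin\mathcal M$. If $s$ has an owner in $\cI_2$, assign it to that owner. Otherwise assign it to some $i\in\cI_2$ with $r_{is}\le R'$, if one exists. For $i\in\cI_2$, let $\cS(i)$ be the set assigned to $i$, and form the block $(\{i\},\cS(i))$.

If $s\in\cO_i\cap\mathcal M$, then $r_{is}\le3R'+2\tau(1/2)\le4R'$ by Lemma~\ref{lem:dist}(c). Thus $\cS(i)$ and $\cO_i$ differ only in means within $4R'$ of $\bb_i$, and there is at most one such mean. Hence $|\cS(i)|\ge|\cO_i|/2\ge1$, and \eqref{eq:centroid} gives
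\[
\Big\|\sum_{s\in\cS(i)}(\bt_s-\bb_i)\Big\|\le(|\cO_i|+4)R'\le|\cS(i)|R .
\]
This proves Claims 1 and 2.

Every non-stray center lies in a block. If $(i,s)$ is not bad, then $s\in\mathcal M$ or $s$ has been assigned. So a true mean in no block has only bad pairs, whose masses sum to one. There are at most $\varepsilon\ks$ such means, which proves Claim 3. Finally, if $(i,s)$ is not bad and $r_{is}>R$, then $i\in\cI_2$ and $s\in\cO_i\setminus\mathcal M\subseteq\cS(i)$. This proves Claim 4.
\end{proof}

\section{Construction of Blind Local Minima}\label{sec:lower}

\subsection{The Mixture and the Fitted Centers}

Fix an integer $J\ge2$, and let $\Gamma$ be sufficiently large in terms of $J$. Choose a prime $q$ and an integer $D\ge4$ with
\[
\Gamma^6\le q\le2\Gamma^6,\qquad q^D\le e^\Gamma,
\qquad\text{and put}\qquad t=\Gamma^2,\quad H=q^{D-3}.
\]
Asymptotic notation refers to $\Gamma\to\infty$ with $J$ fixed, and is uniform in all other choices.

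\begin{lemma}\label{lem:evasive}
There is a set $U\subseteq\F_q^D$ of size $H$ that has at most $D$ points on each affine line and at most $H/2$ points on each affine hyperplane.
\end{lemma}

\begin{proof}
A uniformly random set of size $H$ contains any $j$ given points with probability at most $q^{-3j}$. So the line condition fails with probability at most $q^{2D}q^{D+1}q^{-3(D+1)}=q^{-2}$. With $j=\lceil H/2\rceil$, the hyperplane condition fails with probability at most
\[
q^{D+1}\binom{q^{D-1}}{j}q^{-3j}\le q^{D+1}(2e/q)^{H/2}\le q^{D+1-H/4}\le q^{-1}.\qedhere
\]
\end{proof}

Let $(\be_\alpha)_{\alpha\in\F_q}$ be unit vectors forming a regular simplex in $\R^{q-1}$. They satisfy
\[
\sum_\alpha\be_\alpha=\bm0,\qquad
\frac1q\sum_\alpha\be_\alpha\be_\alpha^\top=\frac{\bm I}{q-1},\qquad
\|\be_\alpha-\be_{\alpha'}\|^2=\frac{2q}{q-1}\quad(\alpha\ne\alpha').
\]
The ambient space is an orthogonal sum of copies of $\R^{q-1}$, one for each \emph{slot} $(b,u)\in[J]\times U$. The slots with the same $b$ form a \emph{layer}.

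\paragraph{True means.}
There are $\ks=q^{D+J}$ components, indexed by $s=(\zeta,c_1,\dots,c_J)\in\F_q^D\times\F_q^J$. Define
\[
(\bt_s)_{b,u}=t\,\be_{w_b(u)},\qquad w_b(u)=c_b+u\cdot\zeta .
\]
The means average to $\bm0$ and have norm $t\sqrt{JH}$. Two means with the same $\zeta$ differ in all slots of some layer. Two means with different $\zeta$ differ in at least $H/2$ slots of every layer, by Lemma~\ref{lem:evasive}. Hence
\begin{equation}\label{eq:sep}
\dmin^2=\frac{2q}{q-1}\,t^2H,\qquad\rho\le\sqrt J .
\end{equation}

\paragraph{Fitted centers.}
Choose $0\le J'\le J$, nonempty sets $U_1,\dots,U_{J'}\subseteq U$, and amplitudes $\gamma_1,\dots,\gamma_{J'}>0$. A center is indexed by $i=(u_b,\alpha_b)_{b\le J'}$, where $u_b\in U_b$ and $\alpha_b\in\F_q$. It equals $\gamma_b\be_{\alpha_b}$ in slot $(b,u_b)$ for each $b\le J'$, and it is zero in all other slots. The number of centers is
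\begin{equation}\label{eq:k}
k=\prod_{b\le J'}q|U_b|\le e^{J\Gamma}.
\end{equation}

\begin{proposition}\label{prop:base}
For every choice of $J'$ and $U_1,\dots,U_{J'}$, there are amplitudes for which $\B$ is a nondegenerate local minimizer and, for all $i$ and $s$,
\[
\|\bb_i\|\le2t\sqrt J,\qquad r_{is}\ge0.7\dmin,\qquad m_i=\ks/k,\qquad p_{is}\le q^{-D}m_i .
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:base}}

If $J'=0$, there is a single center at the mean of the data, and the claims are immediate. Assume $J'\ge1$. All centers have the same norm, so the coefficients of association factor over the layers:
\[
\psi_i=\prod_{b\le J'}\psi^b_{u_b,\alpha_b},\qquad
\psi^b_{u,\alpha}=\frac{\exp(\gamma_bX^b_{u,\alpha})}{\sum_{u'\in U_b,\,\alpha'\in\F_q}\exp(\gamma_bX^b_{u',\alpha'})},\qquad
X^b_{u,\alpha}=\ip{\sx_{b,u},\be_\alpha}.
\]
A \emph{relabeling} is an orthogonal map that permutes the slots within each $U_b$ and permutes the simplex vertices separately in every slot. Relabelings permute the fitted centers and preserve the law of the noise. They need not preserve the set of true means, so we use them only conditionally on the words $w_b$.

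\subsubsection{Step 1. Stationarity}

By relabeling, $\E_*[\psi^b_{u,\alpha}\mid w_b]$ depends only on whether $w_b(u)=\alpha$. The same holds for $\E_*[\psi^b_{u,\alpha}X^b_{u,\alpha}\mid w_b]$. Given $\zeta$, the layers are independent and each $w_b(u)$ is uniform. Hence
\[
\E_*[\psi^b_{u,\alpha}\mid\zeta]=\frac1{q|U_b|},\qquad \E_*\psi_i=\frac1k,\qquad m_i=\frac{\ks}k .
\]
Stationarity therefore means $k\,\E_*[\psi_i\sx]=\bb_i$. In a layer $b>J'$ both sides vanish, since $\E_*[\sx_{b,u}\mid\zeta]=\bm0$. In a layer $b\le J'$, write $(u,\alpha)=(u_b,\alpha_b)$. Conditioning on $\zeta$ gives
\begin{equation}\label{eq:slot}
k\,\E_*[\psi_i\sx_{b,u'}]=q|U_b|\,\E_*[\psi^b_{u,\alpha}\sx_{b,u'}]\qquad(u'\in U).
\end{equation}
By relabeling the other slots, $\E_*[\psi^b_{u,\alpha}\sx_{b,u'}\mid w_b]$ depends on $w_b$ only through $w_b(u)$ and $w_b(u')$.

If $u'\ne u$, these two symbols are independent and uniform. The vector \eqref{eq:slot} is then invariant under all permutations of the simplex, so it is zero. If $u'=u$, it is invariant under the permutations that fix $\be_\alpha$, so it is a multiple of $\be_\alpha$. The multiple is
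\[
M_b(\gamma_b)=\E_*\sum_{u\in U_b,\,\alpha\in\F_q}\psi^b_{u,\alpha}X^b_{u,\alpha}.
\]
Thus $\B$ is stationary if $M_b(\gamma_b)=\gamma_b$ for every $b\le J'$.

The sum has at most $e^\Gamma$ terms, so $\psi^b$ has entropy at most $\Gamma$. This gives
\[
\max X^b-\Gamma/\gamma_b\le\sum\psi^b_{u,\alpha}X^b_{u,\alpha}\le\max X^b .
\]
Given $w_b$, the variables $X^b_{u,\alpha}$ are Gaussian with unit variance, and their largest mean is $t$. So $t\le\E_*\max X^b\le t+\sqrt{2\Gamma}$. The continuous function $M_b$ therefore maps $[t-1,t+\sqrt{2\Gamma}]$ into itself. Let $\gamma_b$ be a fixed point in this interval. Then $\|\bb_i\|\le2t\sqrt J$, and $r_{is}\ge t\sqrt J(\sqrt H-2)\ge0.7\dmin$ by \eqref{eq:sep}.

\subsubsection{Step 2. Shares and Boundaries}

By \eqref{eq:calc} and Stein's identity,
\[
\frac12\sum_{i,j}\ell_{ij}^2\,\E_s[\psi_i\psi_j]=\E_s[\operatorname{div}\bmu]=\E_s\ip{\sz,\bmu}
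\le\E_s\max_i\ip{\sz,\bb_i}\le2t\sqrt J\sqrt{2J\Gamma}.
\]
Distinct centers have $\ell_{ij}^2\ge2(t-1)^2\ge t^2$. Hence, for every $s$,
\[
\sum_ia_{is}\le\eta,\qquad\text{where }\eta=6J\Gamma^{-3/2}.
\]

Say that $i$ and $s$ \emph{match} if $w_b(u_b)=\alpha_b$ for all $b\le J'$. Each $s$ matches $N=\prod_b|U_b|$ centers, and each $i$ matches $\ks q^{-J'}=Nm_i$ components. The centers that match $s$ are permuted transitively by the relabelings that fix $\bt_s$. Therefore
\begin{equation}\label{eq:match}
p_{is}\le1/N\quad\text{and}\quad a_{is}\le\eta/N\qquad\text{if $i$ and $s$ match.}
\end{equation}
If they do not match, pick $b$ with $\alpha_b\ne w_b(u_b)$, and let $j$ be the center obtained from $i$ by correcting this symbol. Put $\bm f=\be_{\alpha_b}-\be_{w_b(u_b)}$. Since $t/(2\gamma_b)\le1$, we have $\psi_i\le(\psi_i/\psi_j)^{t/(2\gamma_b)}=\exp(\frac t2\ip{\sx_{b,u_b},\bm f})$. Thus
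\begin{equation}\label{eq:nomatch}
p_{is}\le e^{-t^2\|\bm f\|^2/8}\le e^{-\Gamma^4/4}\qquad\text{if $i$ and $s$ do not match.}
\end{equation}
In both cases $p_{is}\le1/N$, so $p_{is}/m_i\le q^{J'}/\ks\le q^{-D}$.

\subsubsection{Step 3. The Hessian}

In \eqref{eq:deriv} we have
\begin{equation}\label{eq:var}
\sum_i\psi_i\xi_i^2-\Big(\sum_i\psi_i\xi_i\Big)^2=\frac12\sum_{i\ne j}\psi_i\psi_j(\xi_i-\xi_j)^2\le2\sum_i\psi_i(1-\psi_i)\xi_i^2 .
\end{equation}
So the Hessian is positive definite if, uniformly over $i$ and unit vectors $\bv$,
\begin{equation}\label{eq:goal}
\sum_s\E_s\big[\psi_i(1-\psi_i)\ip{\bv,\sx-\bb_i}^2\big]=o(m_i).
\end{equation}
By \eqref{eq:nomatch} and the Cauchy--Schwarz inequality, a component that does not match $i$ contributes at most $Ce^{-\Gamma^4/8}(1+r_{is}^2)$. The quantities $\ks$, $r_{is}$ and $1/m_i$ are all at most $e^{O(\Gamma)}$, so these components contribute $o(m_i)$ in total. For the $Nm_i$ matching components, use
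\[
\ip{\bv,\sx-\bb_i}^2\le2\ip{\bv,\sz}^2+2\ip{\bv,\bt_s-\bb_i}^2 .
\]

\paragraph{The noise term.}
Split according to whether $\ip{\bv,\sz}^2\le8J\Gamma$. By \eqref{eq:match} and $N\le e^{J\Gamma}$,
\[
\E_s\big[\psi_i(1-\psi_i)\ip{\bv,\sz}^2\big]\le8J\Gamma\eta/N+Ce^{-2J\Gamma}=o(1/N).
\]
The sum over the matching components is $o(m_i)$.

\paragraph{The signal term.}
Let $s$ be uniform among the components that match $i$. Then $\zeta$ is uniform. In a layer $b\le J'$, the vector $\bt_s-\bb_i$ equals $(t-\gamma_b)\be_{\alpha_b}$ in slot $u_b$. In any other slot $u$ it equals $t\be_{w_b(u)}$, where $w_b(u)=\alpha_b+(u-u_b)\cdot\zeta$ is uniform. Two such symbols $w_b(u)$ and $w_b(u')$ are independent unless $u$, $u'$ and $u_b$ are collinear.

By Lemma~\ref{lem:evasive}, the lines through $u_b$ split the other slots into groups of size at most $D$. These groups are centered and mutually uncorrelated. Hence the second moment matrix of $\bt_s-\bb_i$ within the layer has operator norm at most
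\[
(t-\gamma_b)^2+\frac{Dt^2}{q-1}\le2\Gamma+\frac{\Gamma^5}{\Gamma^6-1}\le3\Gamma .
\]
In a layer $b>J'$ all symbols are uniform and pairwise independent, so the same bound holds. By the Cauchy--Schwarz inequality over the layers, the average of $\ip{\bv,\bt_s-\bb_i}^2$ is at most $3J\Gamma$. By \eqref{eq:match},
\[
\sum_{s\text{ matching }i}a_{is}\ip{\bv,\bt_s-\bb_i}^2\le Nm_i\cdot\frac\eta N\cdot3J\Gamma=o(m_i).
\]
This proves \eqref{eq:goal} and the proposition. \qed

\begin{remark}[Learned weights]\label{rem:weights}
Give center $i$ a weight proportional to $e^{\lambda_i}$. Since $\E_*\psi_i=1/k$, equal weights are stationary. In a direction $(\lambda_i,\bv_i)_i$ with $\sum_i\lambda_i=0$, the second derivative is $\frac1k\sum_i(\lambda_i^2+\|\bv_i\|^2)$ minus the expectation of the left side of \eqref{eq:var}, with $\xi_i$ replaced by $\lambda_i+\xi_i$. By \eqref{eq:match} and \eqref{eq:nomatch}, $\sum_sa_{is}=o(m_i)$. Together with \eqref{eq:goal}, this shows that the subtracted term is $o(1)$ times the first. So the joint Hessian is positive definite.
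\end{remark}

\subsection{Completing the Proofs of Theorems~\ref{thm:blind} and \ref{thm:all}}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Take $J=J'=2$, $D=\lfloor\Gamma/\log q\rfloor$, $|U_1|=q^{D-4}$ and $|U_2|=q^4$. Then $k=\ks=q^{D+2}\ge e^\Gamma$, so $t\le\log^2\ks$ and $q\le2\log^6\ks$. Also $H=\ks/q^5$ and $q^{-D}=q^2/\ks$. The stated bounds follow from \eqref{eq:sep} and Proposition~\ref{prop:base}. Different sets $U_1$ give different sets of centers, and there are $\binom H{H/q}\ge e^{H/q}=\exp(\ks/q^6)$ choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We place several groups of components far apart, as in \cite{Jin}. Now $\ks$ and $k$ denote the prescribed totals. Take $J=n+1$ and $\Gamma=\log\ks$, and let $D$ be the largest integer with $Jq\cdot q^{D+J}\le\ks/2$. Then $q^D>\ks/(2Jq^{J+2})$, so $D\ge4$ and $(qH)^J\ge\ks^n$ for large $\ks$. Let $\Delta$ be the separation in \eqref{eq:sep}.

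Expand $k-1$ in base $qH$ and divide each digit by $q$:
\[
k-1=\sum_{j=0}^{J-1}(qn_j+n_j')(qH)^j,\qquad0\le n_j<H,\quad0\le n_j'<q .
\]
The number $(qH)^j$ has the form \eqref{eq:k}, and so does $qn_j(qH)^j$ if $n_j\ge1$. Thus $k-1$ is a sum of at most $Jq$ numbers of that form. For each summand, form a group consisting of a copy of the $q^{D+J}$ true means and the corresponding minimizer from Proposition~\ref{prop:base}.

At least $\ks/2$ true means and exactly one fitted center remain. Put these means at the vertices of a regular simplex with edge length $\Delta$, and put the center at its centroid. This is a nondegenerate minimizer for the last group, with $r_{is}\ge0.7\Delta$ and $p_{is}/m_i\le2/\ks\le q^{-D}$.

Embed the groups in a common space, and translate the $j$-th group by $jT$ times a fixed unit vector. Regard $L$ as a function of the displacements of the fitted centers, restricted to a bounded set, and let $T\to\infty$. By Lemma~\ref{lem:dist}(c), $p_{is}\le e^{-\Omega(T^2)}$ when $i$ and $s$ lie in different groups, while all distances are $O(T)$. For $i$ in a given group, $\psi_i$ differs from the coefficient computed within that group by at most the total association of the other groups. By \eqref{eq:deriv} and the Cauchy--Schwarz inequality, the gradient and Hessian of $L$ converge uniformly to those of a positively weighted sum of the objectives of the groups.

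For large $T$, the function $L$ is therefore uniformly strongly convex on a fixed small ball around zero displacement, and its gradient at the center of the ball tends to zero. So $L$ has a nondegenerate local minimizer whose displacement tends to zero. For large $T$ we have $\dmin=\Delta$, and this minimizer satisfies $r_{is}\ge\Delta/2$ and
\[
\frac{p_{is}}{m_i}\le2q^{-D}\le\frac{4Jq^{J+2}}{\ks}.
\]
Finally, $\Delta^2\ge2t^2q^{D-3}\ge\ks/(Jq^{J+5})$ and $q\le2\log^6\ks$.
\end{proof}

\appendix

\section{Deferred Proof of Proposition~\ref{prop:twin}}

\begin{proof}
Write $p=p_{is}$, $\kappa=\kappa_{is}>0$ and $\ell=\ell_{ij}$. Let $h=\log(\psi_j/\psi_i)$. By \eqref{eq:calc}, $h$ is affine with gradient of norm $\ell$, and its mean under $\nu_{is}$ is
\[
\bar h=\ell\ip{\bu_{ij},\by_{is}}-\ell^2/2 .
\]
Let $K=10^4$ and $\delta=K\kappa$, so that $\delta<1/4$. Define
\[
G=\delta\int_0^\infty\psi_i^{(\lambda)}e^{-\delta\lambda}\,d\lambda .
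\]
Since $\psi_i^{(\lambda)}$ increases with $\lambda$, we have $G\ge\psi_i$. Lemma~\ref{lem:tilt}, with $\bv=\bm0$ and with $\bv=2\delta\nabla h$, gives
\begin{equation}\label{eq:G}
\E_s[G-\psi_i]\le\frac p{K-1},\qquad
\E_s[Ge^{2\delta h}]\le\frac{Kp}{K-1}\,e^{2\delta\bar h+2\delta^2\ell^2}.
\end{equation}

We next bound $\psi_j$ pointwise. Where $h\le1$,
\[
\psi_j\le\min\{e\psi_i,\,1-\psi_i\}\le(1+e)\,\psi_i(1-\psi_i).
\]
Where $h>1$, we have $\psi_i\le\psi_j/e$, and for $\lambda\ge h$,
\[
\psi_i^{(\lambda)}\ge\psi_i^{(h)}=\frac{\psi_j}{1-\psi_i+\psi_j}\ge\frac{\psi_j}2 .
\]
There $G-\psi_i\ge(\frac12-\frac1e)\psi_je^{-\delta h}\ge\frac18\psi_je^{-\delta h}$. So everywhere
\[
\psi_j\le4\psi_i(1-\psi_i)+8(G-\psi_i)e^{\delta h}.
\]
Apply $\E_s$, and use the Cauchy--Schwarz inequality with \eqref{eq:G}:
\[
p\le p_{js}\le4\kappa p+\frac{8\sqrt K}{K-1}\,p\,e^{\delta\bar h+\delta^2\ell^2}
\le\frac p2+\frac p{10}\,e^{\delta\bar h+\delta^2\ell^2}.
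\]
Consequently,
\begin{equation}\label{eq:key}
\delta\bar h+\delta^2\ell^2\ge1 .
\end{equation}
In particular, $\ell>0$ and $\bar h\ge-\delta\ell^2\ge-\ell^2/4$. This says that $\ip{\bu_{ij},\by_{is}}\ge\ell/4$.

By Lemma~\ref{lem:tilt}, the variance of $h$ under $\nu_{is}$ is at most $\ell^2$. If $\bar h>2\ell$, Chebyshev's inequality would give $\nu_{is}(h>0)\ge3/4$. Since $\psi_i\le1/2$ where $h>0$, we would get $\kappa=\int(1-\psi_i)\,d\nu_{is}\ge3/8$, a contradiction. So $\bar h\le2\ell$, and \eqref{eq:key} gives $\delta\ell\ge\sqrt2-1$. Hence $\kappa\ell\ge1/(4K)=c_0$.
\end{proof}

\section{Deferred Proof of Proposition~\ref{prop:pair}}

\begin{proof}
Put $\pi_s=p_{is}/m_i$, so that $\sum_s\pi_s=1$. Lemma~\ref{lem:opt}(b) reads
\begin{equation}\label{eq:H}
\sum_s\pi_s\kappa_{is}\ip{\bv,\by_{is}}^2\le4\quad(\|\bv\|=1),\qquad\pi_s\kappa_{is}\|\by_{is}\|^2\le4 .
\end{equation}
Consider the components with $p_{is}\le p_{js}$. Those with $\kappa_{is}\ge c_0$ satisfy $\pi_s\|\by_{is}\|^2\le4/c_0$, so they contribute at most $4/c_0$ to $\sum\pi_s^2\|\by_{is}\|^2$.

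Proposition~\ref{prop:twin} applies to the others. Each of them satisfies $\pi_s\|\by_{is}\|^2\le4\ell_{ij}/c_0$. By \eqref{eq:H} with $\bv=\bu_{ij}$, their weights $\pi_s$ sum to at most $64/(c_0\ell_{ij})$. So they contribute at most $256/c_0^2$. This proves \eqref{eq:pair}.

Now let $s\in\mathcal A$, so that $p_{js}\ge p_{is}$ for some $j\ne i$. Then $\pi_s\|\by_{is}\|\le C$ by \eqref{eq:pair}, and $1/\kappa_{is}\le(1+4\|\by_{is}\|)/c_0$ by Proposition~\ref{prop:twin}. Hence $\pi_s/\kappa_{is}\le C$. For a unit vector $\bv$, the Cauchy--Schwarz inequality and \eqref{eq:H} give
\[
\sum_{s\in\mathcal A}\pi_s|\ip{\bv,\by_{is}}|\le2\Big(\sum_{s\in\mathcal A}\frac{\pi_s}{\kappa_{is}}\Big)^{1/2}\le C\sqrt{\ks}.\qedhere
\]
\end{proof}

\section{Deferred Proof of Proposition~\ref{prop:johnson}}

\begin{proof}
Let $\mathcal X$ be the set of centers in question, and assume $n=|\mathcal X|\ge1$. For $i\in\mathcal X$, put $f_i(s)=p_{is}/m_i$ if $(i,s)$ is loose, and $f_i(s)=0$ otherwise. Since $i$ is stray, $1/2\le\sum_sf_i(s)\le1$.

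If $C_2$ is large, Lemma~\ref{lem:opt}(c) gives $\|\by_{is}\|\ge R/6$ for every loose pair. A center $i\in\mathcal X$ leads no $s$ with $f_i(s)>0$, so \eqref{eq:pair} gives $f_i(s)\le C/R$. For distinct $i,j\in\mathcal X$, apply \eqref{eq:pair} to the components with $p_{is}\le p_{js}$, and apply it with $i$ and $j$ exchanged to the others. We obtain
\begin{equation}\label{eq:overlap}
\sum_sf_i(s)^2\le\frac CR,\qquad\sum_s\min\{f_i(s),f_j(s)\}^2\le\frac C{R^2}\quad(i\ne j).
\end{equation}

Let $F_s(t)$ be the fraction of $i\in\mathcal X$ with $f_i(s)>t$. Then
\[
\sum_s\int_0^1F_s(t)\,dt\ge\frac12,\qquad
\int_0^1tF_s(t)^2\,dt=\frac1{2n^2}\sum_{i,j\in\mathcal X}\min\{f_i(s),f_j(s)\}^2 .
\]
The range $t<1/(4\ks)$ contributes at most $1/4$ to the first sum. On the remaining range, the Cauchy--Schwarz inequality and \eqref{eq:overlap} give
\[
\frac1{16}\le\Big(\sum_s\int_{1/(4\ks)}^1\frac{dt}t\Big)\Big(\sum_s\int_0^1tF_s(t)^2\,dt\Big)
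\le C\ks\log(4\ks)\Big(\frac1{nR}+\frac1{R^2}\Big).
\]
If $C_2$ is large, the term with $R^{-2}$ is at most $1/32$. It follows that $n\le32C\ks\log(4\ks)/R$.
\end{proof}

\section{Deferred Proof of Proposition~\ref{prop:budget}}

\begin{proof}
We use the Gaussian $L^1$ Poincar\'e inequality \cite{Pisier}, which states that $\E_s|f-\E_sf|\le\sqrt{\pi/2}\,\E_s\|\nabla f\|$ for Lipschitz $f$. By \eqref{eq:calc} and the Cauchy--Schwarz inequality,
\[
\E_s\|\nabla\psi_i\|\le\sum_{l\ne i}\ell_{il}\,\E_s[\psi_i\psi_l]\le\sqrt{a_{is}g_{is}} .
\]
Since $a_{is}\le g_{is}$ and $|\psi_i-p_{is}|\le1$,
\[
p_{is}(1-p_{is})=a_{is}+\E_s(\psi_i-p_{is})^2\le a_{is}+\E_s|\psi_i-p_{is}|\le3\sqrt{a_{is}g_{is}} .
\]

For the second bound, fix $j$ and let $j\sim s$. From $\ell_{il}^2\le2\ell_{ij}^2+2\ell_{lj}^2$ we get
\[
g_s\le1+4\sum_ia_{is}\ell_{ij}^2 .
\]
Since $\tau(p_{js})\le\sqrt2\Lambda$, Lemma~\ref{lem:dist}(b) gives, pointwise,
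\[
\ell_{ij}^2\le C\big(\ip{\bu_{ij},\sx-\bb_i}^2+\ip{\bu_{ij},\sz}^2+\Lambda^2\big).
\]
Multiply by $\psi_i(1-\psi_i)$, sum over $i$, and apply $\E_s$. The second term contributes at most $C\,\E_s\max_i\ip{\bu_{ij},\sz}^2\le C\Lambda^2$. Hence
\[
g_s\le C\Lambda^2+C\sum_i\E_s\big[\psi_i(1-\psi_i)\ip{\bu_{ij},\sx-\bb_i}^2\big].
\]
The directions $\bu_{ij}$ do not depend on $s$. Summing over the components with $j\sim s$ and applying \eqref{eq:second} to each $i$ gives
\[
\sum_{s:\,j\sim s}g_s\le C\ks\Lambda^2+C\sum_im_i\le CR_0^2.\qedhere
\]
\end{proof}

\end{document}
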